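# The quenched limit of large-N lattice QCD at finite density and arbitrary coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study staggered quarks at chemical potential $\mu$ in quenched $SU(N)$ and $U(N)$ gauge theory on a fixed periodic lattice of dimension $d\ge2$. We prove two statements for every 't Hooft coupling and every limit point as $N\to\infty$. The onset of quark density occurs exactly at half the pion mass, measured on the gauge field repeated periodically in time. At any $\mu\ne0$ the Dirac eigenvalues have a density on the complex plane, and the chiral order parameter vanishes. If the master field is translation invariant, the onset formula extends to infinite volume. In that case, for $0<|\mu|\le1$, the eigenvalue density is $O(1/\mu^2)$ and the condensate is $O(m/\mu^2)$, uniformly in the volume.

## I. Introduction

Cold QCD should not respond to a quark chemical potential until baryons can be produced. Quenched lattice simulations contradict this. They show an onset near half the pion mass, and a chiral condensate which disappears in the chiral limit at any $\mu\neq0$ [1].

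Stephanov [2] explained this behavior in a Gaussian matrix model. There the quenched limit contains conjugate quarks, which condense with the original ones and spread the Dirac eigenvalues over a region of the plane. His model has no hadron masses and no gauge dynamics. He left open the relation $\mu_c=m_\pi/2$ and the role of confinement.

The picture is supported by chiral Lagrangians [3], and by diagrammatic and numerical work at large $N$ [4]. Gibbs [5] had already related the onset on a single configuration to the decay of the pion propagator, through the eigenvalues of a finite matrix. Cohen [6] developed this approach, assuming a gap in the corresponding spectrum. We know of no proof in a thermodynamic limit of gauge theory at general coupling. The obstacle is that the matrices are not normal. In the limit, their resolvent can diverge at points far from the support of the eigenvalue distribution.

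The closest mathematical results concern independent randomness. A bounded planar density is known for an operator plus a free circular element [7]. Convergence of eigenvalue distributions is known for polynomials in independent Gaussian or Wigner matrices [8]. Gauge links interact, and at weak coupling their action is far from convex.

In this paper we prove the onset formula and the vanishing of the order parameter at $N=\infty$, on a fixed lattice and at every coupling. For translation invariant master fields we also treat infinite volume. The main tool is a sum rule for two resolvents, which follows from the loop equations without solving them.

## II. The resolvent

Let $D$ be a bounded operator in an algebra with a positive trace $\tau$, where $\tau(1)=V$. Put $Y=z+D$, where $z$ is a complex quark mass. Following [2], we pair $Y_1=Y$ with its conjugate $Y_2=-Y^*$, and we couple them by a source $0<\eta\le1$:

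$$\mathcal M=\begin{pmatrix}\eta&Y_2\\Y_1&\eta\end{pmatrix},\qquad G=\mathcal M^{-1}=\begin{pmatrix}R_1&S_1\\S_2&R_2\end{pmatrix}.$$

Here $R_i=\eta(Y_i^*Y_i+\eta^2)^{-1}$ and $S_i=(Y_i^*Y_i+\eta^2)^{-1}Y_i^*$. With $\bar\imath=3-i$,

$$S_i^*=-S_{\bar\imath},\qquad \sum_kG_{ik}G_{jk}^*=\delta_{ij}R_i/\eta .\tag{1}$$

The condensate mixing the two quarks is $r=\tau(R_1)=\tau(R_2)$. Note that $r\le V/\eta$, and that $R_i\ge\eta/C$ for bounded $z$. We shall use the states and seminorms

$$\omega_i(F)=\tau(FR_i)/r,\qquad [F]_i^2=\omega_i(F^*F).$$

The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the $L^1$ and $L^2$ norms of the trace.

Our trace will be random. We write $\langle\cdot\rangle$ for the average and set $\bar\tau=\langle\tau\rangle/V$. The quenched free energy (up to sign) and the eigenvalue distribution are

$$f=\lim_{\eta\downarrow0}f_\eta,\qquad f_\eta=\tfrac12\bar\tau\log(Y^*Y+\eta^2),\qquad \rho=\nabla_z^2f/2\pi .\tag{2}$$

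Thus $\rho$ is the Brown measure [9], a probability measure with logarithmic potential $f$. The chiral condensate is $\Sigma=\partial f/\partial m$ at real $z=m$. Differentiation gives

$$\partial_\eta f_\eta=\bar\tau(R_1),\quad 2\partial_zf_\eta=\bar\tau(S_1),\quad 2\partial_z^2f_\eta=-\bar\tau(S_1^2),\quad 2\partial_z\partial_{\bar z}f_\eta=\bar\tau(R_1R_2).\tag{3}$$

## III. The gauge theory and naive replica trick

Let $\Lambda$ be a periodic lattice of dimension $d\ge2$, with even sides of length at least 4. It has $V$ sites and two sublattices $\Lambda_\pm$. The links $U_\ell$ lie in $SU(N)$ or $U(N)$. Their weight relative to Haar measure is $e^{\mathcal W}$, where

$$\mathcal W=N\beta\sum_p\operatorname{Re}\operatorname{Tr}U_p,\qquad\beta\in\mathbb R .$$

Let $1_x$ be the projection on the site $x$, and $1_\pm$ the projection on $\Lambda_\pm$. For an oriented link $\ell=(x,y)$, let $u_\ell=1_xu_\ell1_y$ be $U_\ell$ times its staggered and boundary signs. The reversed link $\bar\ell$ has $u_{\bar\ell}=u_\ell^*$. The Dirac operator is

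$$D(\mu)=\sum_\ell h^1_\ell u_\ell,\qquad -D(\mu)^*=D(-\mu)=\sum_\ell h_\ell^2u_\ell .$$

Here $\mu$ is real. On forward and backward time links, $h^1_\ell=\pm\frac12e^{\pm\mu}$ and $h^2_\ell=\pm\frac12e^{\mp\mu}$. On spatial links both equal $\pm\frac12$.

A *polynomial* is a linear combination of paths, that is, of products of the $u_\ell$ and $1_x$. Let $|F|$ be the sum of the absolute values of its coefficients. The traces $\tau_N=\operatorname{Tr}/N$ lie in a compact set. We fix any subsequence along which they converge in law, and call the limit $\tau$ the *master field*. We do not assume that it is unique or deterministic.

For $\ell=(x,y)$ define a derivation by

$$\partial_\ell u_\ell=1_x\otimes u_\ell,\qquad \partial_\ell u_\ell^*=-u_\ell^*\otimes1_x,$$

and by zero on the other generators. We write $\partial_\ell F=F'\otimes F''$, with a sum implied. Almost surely $\tau$ obeys the loop equations [10]

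$$\tau(F')\,\tau(F'')=\tau(\xi_\ell F),\qquad \xi_\ell=\frac\beta2\sum_p(u_p-u_p^*).\tag{4}$$

The sum is over plaquette paths beginning with $\ell$. For $SU(N)$ one subtracts $\tau(\xi_\ell)1_x$ from $\xi_\ell$. Indeed, integration by parts shows that the difference of the two sides, multiplied by any polynomial in normalized traces, has mean $O(N^{-2})$. Take the multiplier to be its complex conjugate.

Two symmetries will be used. Closed paths have even length, so $u\to-u$ preserves $\tau$. Hence $f_\eta$ is even in $z$, and even in $\mu$ for real $z$. By center symmetry, the law of $\tau$ is unchanged when all forward time links are multiplied by $e^{i\theta}$. Hence $f_\eta$, extended to complex $\mu$, does not depend on $\operatorname{Im}\mu$. Computing its Laplacian in $\mu$ gives

$$\partial_\mu^2f_\eta=2\langle K\rangle/V,\qquad K=\tau(\dot Y^*R_2\dot YR_1)\ge0,\qquad \dot Y=\partial_\mu Y.\tag{5}$$

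For $m>0$ expand $(m+D(i\theta))^{-1}=\sum_te^{i\theta t}g_t$. Then $g_t$ is the quark propagator over time $t$ in the periodically repeated gauge field, as in [5]. The zero-momentum pion correlator and the pion mass are

$$\Pi(t)=\Pi(-t)=\bar\tau(g_t^*g_t),\qquad m_\pi=-\limsup_{t\to\infty}t^{-1}\log\Pi(t).$$

For $U(N)$, the average $\langle\det^nY\rangle$ is a Laurent polynomial in $e^\mu$ which is invariant under imaginary shifts of $\mu$. It is therefore constant, and the naive replica trick predicts $f(m,\mu)=f(m,0)$ for all $\mu$. Our first result says exactly where this prediction fails.

**Theorem 1.** *For every $\beta$, every fixed lattice $\Lambda$ as above and every $m>0$,*

$$f(m,\mu)=f(m,0)\ \text{ if }|\mu|\le m_\pi/2,\qquad f(m,\mu)>f(m,0)\ \text{ if }|\mu|>m_\pi/2 .$$

**Theorem 2.** *For every $\beta$, every fixed $\Lambda$ and every $\mu\ne0$, the measure $\rho$ is absolutely continuous on the plane. There are $\alpha>0$ and $C$, depending on these data, such that for small $s$ and $z$,*

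$$\rho(\{|\zeta|\le s\})\le Cs^{1+\alpha},\qquad |f(z,\mu)-f(0,\mu)|\le C|z|^{1+\alpha}.$$

*In particular, the order parameter $\lim_{m\downarrow0}\,(f(m,\mu)-f(0,\mu))/m$ is zero.*

Proposition 2 below shows that on $\Lambda$, $f$ and $\rho$ describe the actual determinants and eigenvalues, with no source.

**Theorem 3.** *Let $\tau$ be a master field on $\Lambda$, or on $\mathbb Z^d$ with (2) taken per site. Suppose that its Wilson loops are almost surely translation invariant. Then the conclusion of Theorem 1 holds. Moreover, for $0<|\mu|\le1$ and $m>0$,*

$$\rho\le\frac C{\mu^2},\qquad|\Sigma(m,\mu)|\le\frac{Cm}{\mu^2},\qquad \Sigma(m,0)\min(m_\pi^2,1)\le Cm,$$

*where $C$ depends only on $d$ and $\beta$.*

The hypothesis follows from large-$N$ factorization of Wilson loops. For $SU(N)$ on $\mathbb Z^d$, factorization is proved for $|\beta|<1/(16(d-1))$ in [11, Corollary 1.5].

A translation invariant $\tau$ reduces to *one site*, as in [12]. Assign to a word in $d$ unitaries the value of the corresponding path, which is zero if the path is open. This defines a positive trace with $V=1$. It satisfies (4), has the symmetries above, and gives the same $f$ and $\Pi$. Section V treats $\Lambda$ and one site together.

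## IV. Small singular values

Throughout, $z$ and $\mu$ range over bounded sets. The constants $C,c_0,k$ may depend on these sets, on $\beta$ and on the lattice, and may change from line to line. They never depend on $N$, $\eta$ or $\tau$.

For a quark field $\psi$ and a link $\ell=(x,y)$, let $s_\ell$ be the sine of the angle between the complex lines through $\psi_x$ and $U_\ell\psi_y$. Set $s_\ell=0$ if either vector vanishes.

**Lemma 1.** *There is $k$ such that, for fixed $z,\mu$ and every sufficiently small $\delta_0$, the following holds with probability tending to one. Every unit vector with $\|Y\psi\|\le\delta_0^k$ is of one of two types:*

*(A) $|\psi_x|\ge\delta_0^k$ and $s_\ell\ge\delta_0^k$ for all $x$ and $\ell$;*

*(B) $|\psi_x|\ge\delta_0^k$ on one sublattice and $|\psi_x|\le\delta_0$ on the other.*

*Proof.* We use a net argument of the kind familiar from [13]. Put $\delta_{n+1}=\delta_n^{2V+3}$. One of the first $(d+1)V+1$ intervals $(\delta_{n+1},\delta_n]$ contains none of the numbers $|\psi_x|$, $s_\ell$. Call it $(\epsilon,\delta]$. We choose $k$ so that $\delta_0^k\le\epsilon$ in every case.

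Let $X=\{x:|\psi_x|>\delta\}$, which is nonempty. Let $E$ be the set of unoriented links inside $X$ with $s_\ell\le\epsilon$. Call a site *active* if a link not in $E$ joins it to a site of $X$. Let $X'$ be the set of active sites. We first exclude the patterns with $|E|+|X'|>|X|$.

Replace $\psi$ by a nearby point $\chi$ of an $\epsilon$-net of fields supported on $X$. The net has at most $(3/\epsilon)^{2N|X|}$ points, and $\|Y\chi\|\le C\epsilon$. The sines of $\chi$ are at most $C\epsilon/\delta$ on $E$, and at least $\delta/2$ on the other links inside $X$.

Fix $\chi$, and consider first Haar measure. A sine is at most $s$ with probability $s^{2N-2}$. Condition on all the products $\chi_x^*U_\ell\chi_y$. The components of $U_\ell\chi_y$ orthogonal to $\chi_x$ are then independent over oriented links, and uniform on spheres. This follows by multiplying $U_\ell$ on the two sides by the stabilizers of $\chi_x$ and $\chi_y$.

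At an active site one of these spheres has radius at least $\delta^2/4$. So $|(Y\chi)_x|\le C\epsilon$ has conditional probability at most $(C\epsilon/\delta^2)^{2N-3}$, independently for different sites.

Now restore the action. Given $U_\ell\chi_y$ and $U_\ell^*\chi_x$, a Haar matrix differs by a matrix of bounded rank from a bordered Haar matrix of size $N-2$, whose law does not depend on these vectors. Such a change alters $\mathcal W$ by $O(N)$. The action therefore multiplies our probabilities by at most $e^{CN}$. A pattern with $|E|+|X'|>|X|$ thus has probability at most

$$e^{CN}(3/\epsilon)^{2N|X|}(C\epsilon/\delta^2)^{(2N-3)(|X|+1)},$$

which tends to zero because $\epsilon=\delta^{2V+3}$. There are finitely many patterns.

It remains to classify those with $|E|+|X'|\le|X|$. A component of the graph $(X,E)$ with $n$ sites contributes at least $n$ to $|E|+|X'\cap X|$. The only exception is a tree without active sites, which contributes $n-1$. If there are $n_0$ such trees, the outer boundary $B=X'\setminus X$ has $|B|\le n_0$.

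Each such tree sends $2dn-2(n-1)\ge2d$ links to $B$, with equality only for $n=1$. The set $B$ receives at most $2d|B|$ links. If $n_0>0$, the trees are therefore single sites, and they include every neighbor of $B$. By connectedness $X$ is a sublattice, which is case (B).

If $n_0=0$, then $X=\Lambda$. With $n_1$ inactive sites we have $dn_1\le|E|\le n_1$. So $E$ is empty, which is case (A). ∎

For $z\ne0$ take $\delta_0=c_0|z|$. Type (B) is then impossible, since it would give $|z||\psi_x|\le C\delta_0$ at every site.

**Proposition 2.** *On a fixed lattice and for $z\ne0$, $(NV)^{-1}\log|\det Y|$ converges in law to $V^{-1}\tau\log|Y|$, whose mean is $f$. The mean eigenvalue distribution of $D$ converges weakly to $\rho$.*

*Proof.* We integrate by parts using a lower bound on the variance of $Y$, an idea used for free pencils in [14]. Let $n(s)$ count the singular values of $Y$ in $[0,s]$, where $s\le\delta_0^k$.

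Under $\delta U_\ell=JU_\ell$, the variation of $\phi^*Y\psi$ is, up to sign,

$$\operatorname{Tr}J\big(h^1_\ell\,U_\ell\psi_y\phi_x^*-h^1_{\bar\ell}\,\psi_x(U_\ell\phi_y)^*\big).$$

If $\psi$ is of type (A), projecting orthogonally to $\psi_x$ shows that the bracket has Hilbert–Schmidt norm at least $c_0|\phi_x|$. Here constants may depend on $z$. The bracket has rank at most two, so the same holds for its traceless part. Sum over links and over an orthonormal basis of generators $J$. For unit $\phi$, the squared variations add up to at least $c_0$.

Let $\mathcal H=\begin{pmatrix}0&Y^*\\Y&0\end{pmatrix}$, $\varphi(\lambda)=\sqrt{\lambda^2+s^2}$ and $\Phi=\operatorname{Tr}\varphi(\mathcal H)$. In an eigenbasis of $\mathcal H$, the Laplacian of $\Phi$ on the gauge fields is

$$\sum_{\ell,J}\Big(\operatorname{Tr}\varphi'(\mathcal H)\,\delta^2\mathcal H+\sum_{a,b}\frac{\varphi'(\lambda_a)-\varphi'(\lambda_b)}{\lambda_a-\lambda_b}|\delta\mathcal H_{ab}|^2\Big).$$

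The first term is $O(N^2)$. The second is nonnegative. On the event $\Omega$ of Lemma 1 it is at least $c_0n(s)^2/s$, because $\varphi''\ge1/(3s)$ on $[-s,s]$.

The mean of the Laplacian is $-\langle\nabla\mathcal W\cdot\nabla\Phi\rangle=O(N^{3/2}N^{1/2})$. Thus $\langle1_\Omega\, n(s)\rangle\le CN\sqrt s$, a bound which is trivial for $s>\delta_0^k$. It follows that

$$\big\langle1_\Omega\,\tau_N\log(1+\eta^2|Y|^{-2})\big\rangle\le C\sqrt\eta .$$

At fixed $\eta$, $\tau_N\log(Y^*Y+\eta^2)$ converges in law. This proves the first claim. The normalized log-determinants are uniformly bounded in $L^2_{\rm loc}(d^2z)$, so their means converge as distributions. Taking the Laplacian in $z$ proves the second claim. ∎

## V. The sum rule

We now work at $N=\infty$. Equation (4) applies also to products containing entries of $G$, with $\partial G=-G(\partial\mathcal M)G$. To see this, expand $(Y_i^*Y_i+\eta^2)^{-1}$ in a geometric series about a large constant. Both the series and its derivative converge absolutely. Explicitly,

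$$\begin{aligned}\partial G_{ik}&=-S_iY_i'\otimes Y_i''G_{ik}-R_iY_{\bar\imath}'\otimes Y_{\bar\imath}''G_{\bar\imath k},\\ \partial G_{nj}&=-G_{nj}Y_{\bar\jmath}'\otimes Y_{\bar\jmath}''S_{\bar\jmath}-G_{n\bar\jmath}Y_j'\otimes Y_j''R_j,\\ \partial_\ell Y_i&=h^i_\ell\,1_x\otimes u_\ell-h^i_{\bar\ell}\,u_\ell^*\otimes1_x .\end{aligned}\tag{6}$$

### A. One resolvent

Define $T_\ell F=\tau(F')F''$. The next lemma and identity (9) below are unitary versions of arguments of Dabrowski [15].

**Lemma 3.** *$T_\ell$ is bounded on $L^2(\tau)$ by a constant $\kappa=\kappa(d,\beta)$.*

*Proof.* Drop the index $\ell$. Apply (4) to $FH^*$, using $\partial(H^*)=-H''^*\otimes H'^*$. This gives $T^\dagger=T-\xi$ on polynomials, where $\xi$ acts by left multiplication. Next,

$$(\mathrm{id}\otimes\partial)\partial F-(\partial\otimes\mathrm{id})\partial F=F'\otimes1_x\otimes F'',$$

because both sides are derivations which agree on generators. Apply $\tau\otimes\tau\otimes\mathrm{id}$ and (4):

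$$T^2F=TF+\tau(\xi F')F''=TF+T(\xi F)-T(\xi)F.$$

Hence $TT^\dagger F=TF-T(\xi)F$. So $\|T^\dagger F\|_2^2\le\|F\|_2\|T^\dagger F\|_2+|T(\xi)|\,\|F\|_2^2$, which bounds $T^\dagger$ and $T$. ∎

Apply Lemma 3 to the row $(FG_{i1},FG_{i2})$. By (6) and the orthogonality (1), for $\ell=(x,y)$,

$$\begin{aligned}&\big[T_\ell F-h^i_\ell\,\tau(1_xFS_i)\,u_\ell+h^i_{\bar\ell}\,\tau(u_\ell^*FS_i)\,1_x\big]_i^2\\&\quad+\big[h^{\bar\imath}_\ell\,\tau(1_xFR_i)\,u_\ell-h^{\bar\imath}_{\bar\ell}\,\tau(u_\ell^*FR_i)\,1_x\big]_{\bar\imath}^2\le\kappa^2[F]_i^2 .\end{aligned}\tag{7}$$

To use (7), we need $1_x$ and $u_\ell$ to be linearly independent in a quantitative sense:

$$[\gamma1_x+\gamma'u_\ell]_i\ge c\,(|\gamma|+|\gamma'|)\quad\text{for all }\ell=(x,y),\ i=1,2,\ \gamma,\gamma'\in\mathbb C.\tag{8}$$

**Lemma 4.** *Almost surely, for all $0<\eta\le1$:*

*(a) On $\Lambda$ with $z\ne0$, (8) holds with $c=c_0|z|^k$.*

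*(b) On $\Lambda$ with $z=0$, we have $r\le C$, and (8) holds with $c^2=c_0r_*$, where $r_*=\min_\pm\tau(1_\pm R_1)$.*

*(c) On one site, (8) holds with $c$ depending only on $d$, $\beta$ and the bound on $|\mu|$.*

*Proof.* (a) Let $F=\gamma1_x+\gamma'u_\ell$ with $|\gamma|+|\gamma'|=1$. Lemma 1 applies to both $Y_i$ and gives

$$F^*F+Y_i^*Y_i\ge c_0|z|^k .$$

This is a closed condition on the trace. It passes to $\tau$ for a countable dense set of parameters, and then for all parameters by continuity. Applying $\omega_i$ gives $[F]_i^2+V\eta/r\ge c_0|z|^k$. Also $[F]_i^2\ge c_0\eta/r$, since $R_i\ge\eta/C$. Together these prove (a).

(b) At $z=0$ the $R_i$ commute with $1_\pm$, and $r_\pm:=\tau(1_\pm R_1)=\tau(1_\mp R_2)$. Apply Lemma 1 to fields supported on one sublattice. It gives $1_x+1_\pm Y_i^*Y_i1_\pm\ge c_01_\pm$ for $x\in\Lambda_\pm$. As in (a), we obtain

$$\tau(1_xR_i)\ge c_0\,\tau(1_\pm R_i).$$

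The second term of (7), with $F=1_x$, gives $\tau(1_xR_1)\tau(1_yR_2)\le C$. Hence $r_\pm^2\le C$. Finally, $1_x$ and $u_\ell$ are orthogonal for $\omega_i$, so (8) follows.

(c) Checking on generators gives $\sum_\ell\partial_\ell F=1\otimes F-F\otimes1$ and $\partial_{\bar\ell}F=-F'u_\ell\otimes u_\ell^*F''$. The second identity means that $T_{\bar\ell}=1-u_\ell^*T_\ell u_\ell$. Therefore

$$\sum_{\ell\ \rm forward}(u_\ell^*T_\ell u_\ell-T_\ell)F=(d-1)F+\tau(F).\tag{9}$$

Take the expectation of this operator in the normalized row $\Psi\propto(G_{i1},G_{i2})$. For some $\ell$ we must have $\min_\theta\|u_\ell\Psi-e^{i\theta}\Psi\|\ge1/(4\kappa)$. So $|\omega_i(u_\ell)|\le1-1/(32\kappa^2)$, and (8) holds in that direction.

Let $\ell'$ be another direction and $F=\gamma+\gamma'u_{\ell'}$. Then $T_\ell$ annihilates $F$ and $u_{\ell'}^*F$. Inequality (7) for $\ell$ bounds $|\tau(FS_i)|$ and $|\tau(u_{\ell'}^*FS_i)|$ by $C[F]_i$. Inequality (7) for $\ell'$ then gives $|\gamma'|=[T_{\ell'}F]_i\le C[F]_i$. The bound on $\gamma$ follows. ∎

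For the rest of this section we assume (8). All constants are polynomial in $1/c$. By (7) and (8),

$$|\tau(1_xFS_i)|\le C\big([F]_i+[T_\ell F]_i\big).\tag{10}$$

So for polynomials of bounded length,

$$|\tau(FS_i)|\le C|F|,\qquad|\tau(FR_i)|\le r|F|.\tag{11}$$

Let $u_\pm$ be the two time links at $x$, and let $F=\gamma1_x+\gamma_+u_++\gamma_-u_-$. For a spatial link $T_\ell F=0$, so (10) gives $|\tau(FS_i)|\le C[F]_i$. For the time links, $T_\ell F$ equals $\gamma_\pm u_\pm$ plus a multiple of $1_x$. Hence (7) and (8) give $|\gamma_\pm|\le C[F]_i$, and then $|\gamma|\le C[F]_i$.

The Gram matrix of $1_x,u_+,u_-$ thus has a bounded inverse. We may therefore *prescribe* the three numbers $\omega_i(a)$, $\omega_i(u_\pm^*a)$ by choosing $a=1_xa$ in their span, with $|a|$ at most $C$ times the data. Likewise we may prescribe $\omega_j(b)$, $\omega_j(bu_\pm)$ with $b=b1_x$. By (8), the same holds for the pair $1_x,u_\ell$ on any link.

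### B. Two resolvents

Fix $i,j\in\{1,2\}$. The polynomials $w,P,Q,H$ below have length at most eight. Call $(P,Q)$ *attainable at cost $M$* if $|P|,|Q|\le M$ and there is $w$ with $|w|\le M/r$ such that

$$\big|\tau(wG_{ik}HG_{nj})+\tau(PG_{\bar\imath k}HG_{nj})+\tau(QG_{ik}HG_{n\bar\jmath})\big|\le M|H|\,r^{\delta_{ik}+\delta_{nj}-1}\tag{12}$$

for all $k,n\in\{1,2\}$ and all $H$. Linear combinations of attainable pairs are attainable, and the costs add with the absolute values of the coefficients.

**Lemma 5 (sum rule).** *If $(P,Q)$ is attainable at cost $M$, then*

$$\big|\tau(wR_iw^*R_j)+\tau(PR_{\bar\imath}P^*R_j)+\tau(QR_iQ^*R_{\bar\jmath})+2\operatorname{Re}\tau(QS_iP^*S_j)\big|\le3M^2.\tag{13}$$

*Proof.* Take $(k,n,H)=(i,j,w^*)$, $(\bar\imath,j,P^*)$ and $(i,\bar\jmath,Q^*)$ in (12). Each of the following lines has modulus at most $M^2$:

$$\begin{aligned}&\tau(wR_iw^*R_j)+\tau(PS_{\bar\imath}w^*R_j)+\tau(QR_iw^*S_j),\\&\tau(wS_iP^*R_j)+\tau(PR_{\bar\imath}P^*R_j)+\tau(QS_iP^*S_j),\\&\tau(wR_iQ^*S_{\bar\jmath})+\tau(PS_{\bar\imath}Q^*S_{\bar\jmath})+\tau(QR_iQ^*R_{\bar\jmath}).\end{aligned}$$

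Add them and take the real part. Since $S_i^*=-S_{\bar\imath}$, the four terms linear in $w$ or $w^*$ cancel. The two terms with two factors $S$ are complex conjugates. ∎

The loop equation supplies attainable pairs. Let $\ell=(x,y)$, $a=1_xa$ and $b=b1_x$. Apply (4) to $aG_{ik}HG_{nj}b$ and use (6). The sum of the three traces in (12) then equals

$$r^{-1}\tau(aG_{ik}H')\,\tau(H''G_{nj}b),$$

provided that

$$\begin{aligned}rw&=b\xi_\ell a-\tau(a')\,ba''-\tau(b'')\,b'a+\tau(aS_iY_i')\,bY_i''+\tau(Y_{\bar\jmath}''S_{\bar\jmath}b)\,Y_{\bar\jmath}'a,\\P&=h^{\bar\imath}_\ell\,\omega_i(a)\,bu_\ell-h^{\bar\imath}_{\bar\ell}\,\omega_i(u_\ell^*a)\,b,\\Q&=h^j_\ell\,\omega_j(bu_\ell)\,a-h^j_{\bar\ell}\,\omega_j(b)\,u_\ell^*a .\end{aligned}\tag{14}$$

By (11), this pair is attainable at cost $C|a||b|$.

Define the *charges* of a pair by $p_x=\omega_j(P1_x)$ and $q_x=\omega_i(1_xQ)$. We claim that a pair of length at most two with zero charges is attainable at cost $C(|P|+|Q|)$.

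Consider $(P,0)$ with $P=P1_x$ and $\omega_j(P)=0$. Choose $b_-$ with

$$\omega_j(b_-)=\omega_j(b_-u_-)=0,\qquad\omega_j(b_-u_+)=\omega_j(Pu_+),$$

and put $b_+=P-b_-$. Use (14) on the time link $u_\ell=u_\pm$ with $b=b_\pm$. Choose $a$ with $\omega_i(a)=0$ and $\omega_i(u_\ell^*a)=-1/h^{\bar\imath}_{\bar\ell}$. This produces the pairs $(b_\pm,0)$, whose sum is $(P,0)$. Exchanging the roles of $a$ and $b$ treats $(0,Q)$ with $Q=1_xQ$. Summing over $x$ proves the claim.

It is therefore enough to match charges. On any link $\ell=(x,y)$, choose $\omega_i(a)=\omega_j(bu_\ell)=1$ and $\omega_i(u_\ell^*a)=\omega_j(b)=0$. Then (14) has charges

$$(p,q)=(h_\ell^{\bar\imath}\,\delta_y,\ h_\ell^j\,\delta_x).\tag{15}$$

**Proposition 6.** *Assume (8). If $\mu\ne0$, then*

$$\tau(R_1R_2)+|\tau(S_1^2)|\le C/\mu^2 .\tag{16}$$

*If $z=m>0$, then for every real $v$, with $C$ allowed to depend on $m$,*

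$$2K+2v\,\partial_\mu r+v^2\,\partial_\eta r\ge-C(v^2+|v|r).\tag{17}$$

*Proof.* Take $i=j=1$. After rescaling, the two time links at $x$ give the charges $(e^{\mp2\mu}\delta_{x\pm\hat0},\delta_x)$. Their difference is

$$(e^{-2\mu}\delta_{x+\hat0}-e^{2\mu}\delta_{x-\hat0},\ 0).$$

The linear map sending $\delta_x$ to the first entry has an inverse of $\ell^1$ norm at most $1/(2\sinh2|\mu|)$. So every $(\delta_y,0)$, and then every $(0,\delta_x)$, is reached at cost $C/|\mu|$. In particular $(P,Q)=(1,e^{i\theta})$ is attainable at that cost. The first term of (13) is nonnegative, and a suitable $\theta$ gives (16).

Now take $i=2$ and $j=1$. We show that $(1,1)$ is attainable at cost $C$. The charges (15) are multiples of $(\delta_y,\delta_x)$, which suffices on one site. On $\Lambda$ they span all charges with $\sum_{\Lambda_\pm}p=\sum_{\Lambda_\mp}q$. These two conditions hold for $Q=1$ and $P=1+\lambda1_+Y+\lambda'1_-$, where

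$$\lambda=\frac1m\Big(\frac{\omega_2(1_-)}{\omega_1(1_+)}-1\Big),\qquad\lambda'=-\lambda\,\frac{\omega_1(1_+Y)}{\omega_1(1_-)} .$$

Here $|\lambda|\le C$ by (8). Also $|\lambda'|\le C\eta/r$, by (11) and $YR_1=-\eta S_2$.

The two extra terms in $P$ can be removed. The rows of $\mathcal MG=1$ read

$$\eta G_{2k}+YG_{1k}=\delta_{2k},\qquad Y_2G_{2k}+\eta G_{1k}=\delta_{1k}.$$

With (11), they show that $(w,P,Q)=(\eta a,\,aY,\,0)$ and $(aY_2/r,\,\eta a/r,\,0)$ satisfy (12) at cost $C|a|$. Subtract these with $a=\lambda1_+$ and $a=\lambda'r1_-/\eta$, respectively. This leaves $(1,1)$.

For this pair, (13) and $2\partial_\eta r=-\tau(R_1^2+R_2^2+2S_1S_2)$ give

$$\tau(wR_2w^*R_1)=2\partial_\eta r+O(1).$$

Next use (12) with $(k,n,H)=(2,1,\dot Y)$. Since $\partial_\mu r=-2\operatorname{Re}\tau(S_1\dot YR_1)=-2\operatorname{Re}\tau(R_2\dot YS_1)$, it gives

$$\operatorname{Re}\tau(wR_2\dot YR_1)=\partial_\mu r+O(r).$$

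Expanding $\tau(AR_2A^*R_1)\ge0$ with $A=\dot Y^*+vw/2$ yields (17). ∎

## VI. The onset and the condensate

### A. Proof of Theorem 1

Fix $z=m$, and take all norms with respect to $\bar\tau$. By (5), $f(\mu)$ is convex and even. It is finite, since $f(0)\ge\log m$. By center symmetry the $g_t$ are orthogonal.

If $|\mu|<m_\pi/2$, the series $\sum_te^{\mu t}g_t$ converges in $L^2$. Comparing powers of $e^\mu$ shows that its sum is $Y^{-1}$. By (5), $\partial_\mu^2f_\eta\le C\bar\tau(R_1^2)$. Since $R_1^2\le\frac14|Y|^{-2}$, the right side tends to zero with $\eta$ and is locally bounded in $\mu$. So $f$ is constant on this interval, and by continuity on its closure.

Conversely, suppose $f(\mu_1)=f(0)$ with $\mu_1>0$. We must show that $m_\pi\ge2\mu_1$. By Lemma 4(a), inequality (17) holds on $[0,\mu_1]$ with one constant $C$. For small $\epsilon$, consider the curve

$$\eta(\mu)=\epsilon\,(e^{C(\mu_1-\mu)}-1),\qquad\text{for which }\ \eta''=C|\eta'| ,$$

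and put $\phi(\mu)=f_{\eta(\mu)}(\mu)$. By (3), (5) and (17),

$$V\phi''=\big\langle2K+2\eta'\partial_\mu r+\eta'^2\partial_\eta r+\eta''r\big\rangle\ge-C\eta'^2\ge-C'\epsilon^2 .$$

At the left end, $|Y|\ge m$ gives $\phi(0)\le f(0)+O(\epsilon^2)$. At the right end, monotonicity in $\eta$ gives $\limsup_{\mu\uparrow\mu_1}\phi\le f(\mu_1)=f(0)$. Hence $\phi\le f(0)+O(\epsilon^2)$ throughout the interval. Since $f(\mu)\ge f(0)$, this implies

$$\bar\tau\log\big(1+\eta(\mu)^2|Y(\mu)|^{-2}\big)\le C''\epsilon^2 .$$

Divide by $\epsilon^2$ and let $\epsilon\to0$. Fatou's lemma gives $\|Y(\mu)^{-1}\|_2\le C/(\mu_1-\mu)$. By the two symmetries, $Y^{-1}$ is locally bounded in $L^2$ on the strip $|\operatorname{Re}\mu|<\mu_1$.

The resolvent identity shows that $Y^{-1}$ is locally Lipschitz in $L^1$, and hence weakly continuous in $L^2$. Using the identity once more, we see that $\bar\tau(g_t^*Y(\mu)^{-1})$ has a complex derivative in the strip. It equals $e^{\mu t}\Pi(t)$ for imaginary $\mu$, and therefore throughout the strip. The Cauchy–Schwarz inequality now gives

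$$\Pi(t)\le e^{-2\mu t}\,\|Y(\mu)^{-1}\|_2^2,\qquad0<\mu<\mu_1 .$$

Thus $m_\pi\ge2\mu_1$. ∎

### B. Proof of Theorem 2

By (3), (16) and Lemma 4(a), $\rho$ has a density at most $C|z|^{-k}$ away from the origin.

Now evaluate the resolvent at $z=0$, and write $S=S_1$. Lemma 4(b) and (16) give $\tau(R_1R_2)\le Cr_*^{-k}$. On the other hand, splitting into sublattices and using $R_i\le1/\eta$ gives $\tau(R_1R_2)\le2r_*/\eta$. Therefore, with $\sigma=1/(k+1)$,

$$\|S^2\|_2^2\le\eta^{-2}\tau(R_1R_2)\le C\eta^{-3+\sigma}.$$

Let $\chi$ be the spectral projection of $|D|$ on $[0,\theta]$. The bound $r\le C$, used at the sources $\theta$ and $\eta$, gives

$$\tau(\chi)\le C\theta,\qquad\|(1-\chi)S\|_2^2\le C/\theta,\qquad\|S\|_2^2\le C/\eta .$$

With $\theta=\eta^{1-\sigma/2}$ we obtain

$$\|S^2\|_1\le\|\chi\|_2\|S^2\|_2+\|(1-\chi)S\|_2\|S\|_2\le C\eta^{-1+\sigma/4}.$$

Let $L(A)=\tau\log|A|$, which is additive on products [9]. Since $\tau\log(1+\eta^2|D|^{-2})=2\int_0^\eta r\le C\eta$, the number $L(D)$ is bounded and $L(S)\ge-L(D)-C\eta$. The operators $SD$ and $DS$ are contractions, and $L(A)\le\|A\|_1-V$. Using $L(D+z)=L(D-z)$, we find

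$$2L(D+z)+2L(S)=L\big((SD)(DS)-z^2S^2\big)\le|z|^2\|S^2\|_1 .$$

Averaging gives $f(z)-f(0)\le C(\eta+|z|^2\eta^{-1+\sigma/4})$. Optimizing in $\eta$, we get

$$f(z)-f(0)\le C|z|^{1+\alpha}\quad\text{for some }0<\alpha<1 .$$

Jensen's formula on the circle of radius $2s$ now gives $\rho(\{|\zeta|\le s\})\le Cs^{1+\alpha}$. In particular there is no atom at the origin, so $\rho$ is absolutely continuous.

For the lower bound on $f$, use the symmetry of $\rho$ to write

$$f(z)-f(0)=\tfrac12\int\log|1-z^2/\zeta^2|\,d\rho(\zeta).$$

The region $|\zeta|>2|z|$ contributes $O(|z|^{1+\alpha})$, by the bound on the mass of discs. The discs of radius $|z|^{k+2}$ about $\pm z$ contribute $O(|z|^2)$, by the bound on the density. The remaining region has mass $O(|z|^{1+\alpha})$, and the integrand there is at least $-C\log(1/|z|)$. Decreasing $\alpha$ completes the proof. ∎

### C. Proof of Theorem 3

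Pass to one site. The proof of Theorem 1 is unchanged, with Lemma 4(c) in place of Lemma 4(a).

The constant in (16) now depends only on $d$ and $\beta$. In particular it does not depend on $z$, which enters neither Lemma 4(c) nor the bounds leading to (16). By (3), all second derivatives of $f_\eta$ in $z$ are at most $C/\mu^2$. This proves the bound on $\rho$. Since $f_\eta$ is even in $z$, it also proves the bound on $\Sigma$.

For $0<\mu<m_\pi/2$, the operator $S_1$ converges in $L^2$ to $\sum_te^{\mu t}g_t$ as $\eta\to0$. Only $g_0$ has nonzero trace, so $\Sigma(m,\mu)=\Sigma(m,0)$. Letting $\mu$ increase to $\min(m_\pi/2,1)$ gives the last inequality. ∎

## VII. Conclusions

At large $N$, the early onset and the loss of the chiral condensate are exact properties of quenched gauge theory on a fixed lattice. They occur at every coupling. The proofs use the symmetry of the gauge average under the center, but no area law and no assumption that this symmetry is unbroken. In this sense confinement plays no role.

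The bounds of Theorem 3 have the same form as the solution in [2], where $\rho(0)\approx1/(4\pi\mu^2)$ and $\Sigma\approx m/(2\mu^2)$ at small $\mu$. The last bound is one half of the Gell-Mann–Oakes–Renner relation. If a translation invariant master field breaks chiral symmetry at $\mu=0$, it gives $\mu_c\le C\sqrt m$ for small $m$, again as in the matrix model.

We have not proved chiral symmetry breaking at $\mu=0$, and we have not treated the continuum limit or $N=3$. The convergence of the actual eigenvalues is proved at fixed volume only.
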